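# Reaching a Pure Phase at Point Sensors in the Controlled Cahn–Hilliard Navier–Stokes System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mass source can make a point sensor read a pure phase in the two-dimensional Cahn–Hilliard Navier–Stokes system with logarithmic potential and non-degenerate mobility, while the mean concentration stays away from $\pm1$. For sufficiently smooth coefficients and smooth, compatible, separated initial data, we prove that a control in $L^q(0,T;L^p(\Omega))$ can do so if and only if $q<\infty$ or $p=1$. The impossibility part is a strict separation theorem for all weak solutions, which needs no time derivative of the control. A control of size $M$ in $L^\infty(0,T;L^p(\Omega))$, $p>1$, leaves a gap of at least $\exp(-CM^N)$ to the pure phases after any positive time. For constant mobility, the time-integrated error in tracking a pure phase is at least $e^{-CM}$. Starting from a homogeneous mixture at rest, an error $e^{-cM}$ is attained after any positive time. The main tool is a differential inequality for time averages of the dissipation.

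## Introduction

A basic aim in the control of a mixture is to purify it at prescribed locations, and success is usually judged from a few probes. A singular potential resists purification, since its derivative is infinite at the pure phases. In this work we determine which controls can overcome this resistance, and we estimate how close the others can come.

Let $\Omega\subset\mathbb R^2$ be a smooth bounded connected domain, let $Q=\Omega\times(0,T)$, and let $x_1,\dots,x_k\in\Omega$ be distinct sensor points. Dharmatti and Greeshma K [8] introduced the pointwise tracking functionals

$$
\mathcal J_1=\frac12\sum_{i=1}^k\int_0^T(\varphi(x_i,t)-\Phi^i)^2dt+\frac12\|\mathbf u-\mathbf u_d\|_{L^2(Q)}^2+\frac12\|\mathbf u(T)-\mathbf u_d(T)\|_{L^2(\Omega)}^2+\frac12\|U\|_{L^2(Q)}^2,
$$

$$
\mathcal J_2=\mathcal J_1+\frac12\sum_{i=1}^k(\varphi(x_i,T)-\Phi^i)^2 ,
$$

with targets $\Phi^i\in\mathbb R$ and $\mathbf u_d$. The control $U$ is the mass source in the CHNS system

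$$
\varphi'+\mathbf u\cdot\nabla\varphi=\nabla\cdot(m(\varphi)\nabla\mu)+U,\qquad \mu=-\Delta\varphi+F'(\varphi)\quad\text{in }Q,\tag{1.1}
$$

$$
\mathbf u'-2\nabla\cdot(\eta(\varphi)D\mathbf u)+(\mathbf u\cdot\nabla)\mathbf u+\nabla\pi=\mu\nabla\varphi,\qquad\nabla\cdot\mathbf u=0\quad\text{in }Q,\tag{1.2}
$$

$$
\partial_n\varphi=\partial_n\mu=0,\quad\mathbf u=\mathbf 0\ \text{ on }\partial\Omega\times(0,T),\qquad\varphi(0)=\varphi_0,\quad\mathbf u(0)=\mathbf u_0 ,\tag{1.3}
$$

where $D\mathbf u$ is the symmetric gradient. Our main example of $F$ is

$$
F_{\log}(r)=\frac\theta2\big[(1+r)\log(1+r)+(1-r)\log(1-r)\big]-\frac{\theta_0}2r^2,\qquad\theta>0,\ \theta_0\ge0 .
$$

We take the targets to be pure phases, $\Phi^i=\sigma_i\in\{-1,1\}$, and ask whether they can be met. To exclude the trivial strategy of filling the container with one fluid, we require the mean of $\varphi$ to stay away from $\pm1$.

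Without a control the answer is negative. This is the strict separation property, proved for the planar Cahn–Hilliard equation in [13] and for the CHNS system in [11]. It has been extended to milder singularities [10], to unmatched densities [3], and to variable mobility, both without flow [7] and with flow [12].

With a control, the separation results known to us assume that $U$ has a time derivative. Colli, Gilardi, Rocca and Sprekels [6] take $U\in H^1(0,T;L^2)\cap L^\infty(Q)$ for the Cahn–Hilliard–Oono equation. Abatangelo, Cavaterra, Grasselli and Wu [1] take $U\in L^2(0,T;H^1)\cap H^1(0,T;(H^1)')$ for the Cahn–Hilliard–Darcy system. Both classes lie in $C([0,T];L^2)$, so they exclude controls that switch in time. The controls of [8] belong to $\mathcal U=L^2(0,T;H^1\cap L^\infty)$ and have no time derivative. The extension to singular potentials sketched in [8, Section 5] quotes separation from results without a control. Controllability at finitely many observation points is studied in [9].

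We prove three results, all under the restriction on the mean stated above.

1. **Bounded controls cannot reach a pure phase** (Theorem 3.1). Let the mobility be positive and Lipschitz, and let $F$ be of logarithmic type. If $\|U\|_{L^\infty(0,T;L^p)}\le M$ with $p>1$ and $M\ge2$, then every weak solution satisfies $1-|\varphi|\ge\exp(-CM^N)$ for $t\ge\tau>0$. This class contains the control classes of [1, 6] and the box-constrained controls of [8].

2. **The time-integrated tracking error is exponential in $M$** (Theorem 4.1). For $F_{\log}$ and constant mobility, the error on $[\tau,T]$ is at least $e^{-CM}$. From a homogeneous mixture at rest, an error $e^{-cM}$ is attained.

3. **The integrability condition is exact** (Theorem 5.1). For $F_{\log}$, sufficiently smooth coefficients, and smooth, compatible, separated data, the values $\varphi(x_i,T)=\sigma_i$ can be reached with $U\in L^q(0,T;L^p)$ if and only if $q<\infty$ or $p=1$. In particular, separation fails for some controls in $\mathcal U$.

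The main difficulty is to bound $\|\nabla\mu(t)\|_{L^2}$ uniformly in time. The usual estimate tests (1.1) with $\mu'$, and this is where $U'$ enters. We instead average the dissipation over $[t,t_0]$ and let $t$ approach $t_0$. Convexity yields a differential inequality for this average, which we use three times. The first use gives Hölder continuity of $\varphi$. The second shows that the average grows at most like $\log(1/(t_0-t))$. By Trudinger's inequality, the set where $F''(\varphi)$ is very large is then so small that a third use removes the logarithm.

The inequality is a forced and averaged form of the fact that a convex gradient flow slows down [5], and it was suggested by the slope estimate in [4, Theorem 4.3.2]. The final passage from a bound on $\mu$ to separation uses known ideas from [10, 11, 13].

Section 2 contains the setting and standard estimates, whose proofs are in the Appendix. Section 3 proves separation and applies it to the control problems of [8]. Sections 4 and 5 treat tracking over a time interval and at the terminal time, respectively.

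## 2. Notations and Preliminary results

Let $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $V=H^1(\Omega)$ with its full norm, and let $\langle\cdot,\cdot\rangle$ denote duality pairings. We put $H^2_N=\{w\in H^2(\Omega):\partial_nw=0\}$ and write $w_\Omega$ for the mean of $w$. The spaces $\mathbb G_{div}$ and $\mathbb V_{div}$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported, solenoidal fields.

We use the Hilbert scale $X^\alpha$ with norm $\|(I-\Delta_N)^{\alpha/2}w\|$, where $\Delta_N$ is the Neumann Laplacian. Thus $X^{-1}=V'$, $X^2=H^2_N$, and $X^\alpha\hookrightarrow C^{0,\alpha-1}(\overline\Omega)$ for $1<\alpha<2$.

*Trudinger's inequality:* with $C$ independent of $r$,

$$
\|w\|_{L^r}\le C\sqrt r\,\|w\|_V,\qquad2\le r<\infty.\tag{2.1}
$$

*Interpolation inequalities:* by duality and the Gagliardo–Nirenberg inequality,

$$
\|w\|^2\le\|w\|_{V'}\|w\|_V,\qquad\|w\|_{L^r}\le C_r\|w\|_{V'}^{1/r}\|w\|_V^{1-1/r},\qquad2\le r<\infty.\tag{2.2}
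$$

We make the following assumptions.

**[A1]** On $[-1,1]$, the mobility $m$ is Lipschitz, the viscosity $\eta$ is continuous, $0<m_0\le m\le m_1$, and $\eta\ge\eta_0>0$.

**[H1]** $F(r)=F_1(r)-\theta_0r^2/2$, where $\theta_0\ge0$ and $F_1\in C([-1,1])\cap C^2(-1,1)$ is convex. The function $\beta=F_1'$ satisfies $\beta(0)=0$ and $\beta(r)\to\pm\infty$ as $r\to\pm1$.

**[H2]** $\beta'\le C_0e^{C_0|\beta|}$ on $(-1,1)$ for some $C_0>0$.

**[M]** There is $a\in(0,1)$ such that $\big|(\varphi_0)_\Omega+\int_0^tU(s)_\Omega\,ds\big|\le1-a$ for all $t\in[0,T]$.

The potential $F_{\log}$ satisfies [H1] and [H2]. Condition [M], also used in [1], says that $|\varphi(t)_\Omega|\le1-a$. It holds for every control of zero spatial mean when $|(\varphi_0)_\Omega|<1$. For $b>0$ we write $\beta_b=\max\{-b,\min\{\beta,b\}\}$.

**Definition 2.1.** Let $\varphi_0\in V$ with $|\varphi_0|\le1$, let $\mathbf u_0\in\mathbb G_{div}$, and let $U\in L^2(0,T;V')$. A *weak solution* is a pair with these initial values such that

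$$
\varphi\in L^\infty(0,T;V)\cap L^2(0,T;H^2_N)\cap H^1(0,T;V'),\qquad|\varphi|<1\ \text{a.e. in }Q,
$$

$$
\mu=-\Delta\varphi+F'(\varphi)\in L^2(0,T;V),\qquad\mathbf u\in L^2(0,T;\mathbb V_{div})\cap H^1(0,T;\mathbb V_{div}'),
$$

and, for almost every $t$ and all $w\in V$, $\mathbf v\in\mathbb V_{div}$,

$$
\langle\varphi',w\rangle+(m(\varphi)\nabla\mu,\nabla w)=\langle f,w\rangle,\qquad f:=U-\mathbf u\cdot\nabla\varphi,\tag{2.3}
$$

$$
\langle\mathbf u',\mathbf v\rangle+2(\eta(\varphi)D\mathbf u,D\mathbf v)+((\mathbf u\cdot\nabla)\mathbf u,\mathbf v)=(\mu\nabla\varphi,\mathbf v).\tag{2.4}
$$

This is the usual energy class [2, 11]. Our estimates apply to every weak solution, so they need no approximation scheme or uniqueness theorem.

We choose the representative $\varphi\in C([0,T];H)$. A time $t$ is *regular* if $\varphi(t)\in H^2_N$, $|\varphi(t)|<1$ a.e., and $\mu(t)=-\Delta\varphi(t)+F'(\varphi(t))\in V$. Almost every time is regular. We set

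$$
E(\varphi)=\int_\Omega\Big(\frac12|\nabla\varphi|^2+F(\varphi)\Big),\qquad P(t)=\int_\Omega m(\varphi(t))|\nabla\mu(t)|^2,\qquad Y(t)=1+\|\nabla\mu(t)\|.
$$

A control is called *bounded* if

$$
\|U\|_{L^\infty(0,T;L^p(\Omega))}\le M\qquad\text{for some }p>1,\ M\ge2.\tag{2.5}
$$

In estimates under (2.5) we may and do assume $p\le2$.

The positive constants $C,c$ may depend on $\Omega,T,m,\eta,F,p,a$, the initial data, the sensors, and the time $\tau$ below. They do not depend on $M$ or on the solution. In Sections 2 and 3 they are uniform for $T$ in compact subsets of $(0,\infty)$. The letter $\Lambda$ denotes a quantity of the form $CM^N$, which may increase from line to line.

**Proposition 2.1** (Basic estimates). *Assume [A1], [H1], [M] and (2.5). For every weak solution, $E(\varphi(\cdot))$ is absolutely continuous on $[0,T]$ with derivative $\langle\varphi',\mu\rangle$, and*

$$
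\sup_{[0,T]}\big(\|\varphi\|_V+\|\mathbf u\|\big)+\|\mu\|_{L^2(0,T;V)}+\|\mathbf u\|_{L^2(0,T;\mathbb V_{div})}\le CM.\tag{2.6}
$$

*There is a constant $C_1$ such that, at every regular time,*

$$
\|\mu\|_V+\|\varphi\|_{H^2}+\|\nabla\varphi\|_{L^\infty}\le CY,\qquad\int_\Omega\exp\Big(\frac{\beta(\varphi)^2}{C_1Y^2}\Big)\le C.\tag{2.7}
$$

*At almost every time,*

$$
\|f\|_{V'}\le CM,\quad\|f\|_{L^p}\le CMY,\quad\|\varphi'\|_{V'}\le C(M+Y),\quad\|\varphi\|_{H^2}^2\le CM(M+Y).\tag{2.8}
$$

**Proposition 2.2** (Flow with a prescribed viscosity). *Let $\hat\eta\in C^1(\overline Q)$ with $\hat\eta\ge\eta_0$, let $\mathbf g\in L^2(Q)^2$, and let $\mathbf u_0\in\mathbb V_{div}$. The no-slip Navier–Stokes system with viscosity $\hat\eta$ and force $\mathbf g$ has a solution*

$$
\mathbf u\in L^\infty(0,T;\mathbb V_{div})\cap L^2(0,T;H^2)\cap H^1(0,T;\mathbb G_{div}).\tag{2.9}
$$

## 3. Strict Separation under Bounded Controls

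**Theorem 3.1** (Strict separation). *Assume [A1], [H1], [H2], [M] and (2.5). Let $0<\tau\le T/2$. If $t=0$ is a regular time, $\tau=0$ is also allowed. There are $\gamma\in(0,1)$ and $N\ge1$, depending only on $m_1/m_0$ and $p$, such that every weak solution satisfies*

$$
\|\varphi\|_{C^{0,\gamma}(\overline\Omega\times[\tau,T])}\le CM,\qquad\|\mu\|_{L^\infty(\tau,T;V)}\le CM^N,
$$

$$
1-|\varphi(x,t)|\ge\exp(-CM^N)\qquad\text{for all }(x,t)\in\overline\Omega\times[\tau,T].\tag{3.1}
$$

These hypotheses are in force in Subsections 3.1–3.4. By (2.6), we can fix a regular time $t_*\in[0,\tau]$ with $P(t_*)\le CM^2$. If $\tau=0$, we take $t_*=0$.

### 3.1 An inequality for the averaged dissipation

Fix $t_0\in(t_*,T]$. All constants will be independent of $t_0$. For $t\in[t_*,t_0)$ put

$$
\lambda=t_0-t,\qquad A(t)=\frac1\lambda\int_t^{t_0}P(s)\,ds .
$$

The function $A$ is locally absolutely continuous on $[t_*,t_0)$, and

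$$
\lambda A'(t)=A(t)-P(t)\quad\text{for almost every }t.\tag{3.2}
$$

For regular $t$ and almost every $s\in(t,t_0)$, define

$$
\nu=\mu(s)-\mu(t),\qquad\varrho(s,t)=2\langle f(s),\nu\rangle-m_0\|\nabla\nu\|^2,\qquad R(t)=\frac1\lambda\int_t^{t_0}\varrho(s,t)_+\,ds .
$$

**Lemma 3.2.** *Let $t\in[t_*,t_0)$ be regular. Suppose that $\omega\ge0$ and $m(\varphi(s))\le(1+\omega)\,m(\varphi(t))$ a.e. in $\Omega$ for all $s\in[t,t_0]$. Then*

$$
A(t)\le(1+\omega)P(t)+R(t)+C\lambda\big(A(t)+M^2\big).\tag{3.3}
$$

*Proof.* Put $z=\varphi(t_0)-\varphi(t)$. The convexity of $F_1$, (2.2) and (2.8) give

$$
E(\varphi(t_0))-E(\varphi(t))-(\mu(t),z)\ge\frac12\|\nabla z\|^2-\frac{\theta_0}2\|z\|^2\ge-C\|z\|_{V'}^2\ge-C\lambda^2\big(A(t)+M^2\big).
$$

By the chain rule in Proposition 2.1, the left side equals $\int_t^{t_0}\langle\varphi'(s),\nu\rangle\,ds$. Take $w=\nu$ in (2.3) at time $s$, and use the identity

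$$
2\nabla\mu(s)\cdot\nabla\nu=|\nabla\mu(s)|^2-|\nabla\mu(t)|^2+|\nabla\nu|^2 .
$$

This gives

$$
2\langle\varphi'(s),\nu\rangle\le(1+\omega)P(t)-P(s)+\varrho(s,t).
$$

Integrating in $s$ and dividing by $\lambda$ proves (3.3). ∎

### 3.2 Hölder continuity of the state

We first apply Lemma 3.2 with $1+\omega=m_1/m_0$. By (2.7) and (2.8),

$$
R\le CM\big(1+\sqrt A+\sqrt P\big)\le\tfrac14A+P+CM^2 .
$$

Choose $\lambda_0\in(0,1)$ so that the constant in (3.3) satisfies $C\lambda_0\le1/4$. With $\kappa=m_0/(2m_0+2m_1)$ we obtain

$$
\kappa A(t)\le P(t)+CM^2\qquad\text{for regular }t\text{ with }\lambda\le\lambda_0.\tag{3.4}
$$

Consequently, for every $\lambda_1\in(0,\lambda_0]$,

$$
A(t_1)\le CM^2/\lambda_1,\qquad\text{where }t_1=\max\{t_*,t_0-\lambda_1\}.\tag{3.5}
$$

Indeed, this follows from (3.4) if $t_1=t_*$, and from (2.6) otherwise.

**Lemma 3.3.** *There is $\gamma\in(0,1)$, depending only on $\kappa$, such that $\|\varphi\|_{C^{0,\gamma}(\overline\Omega\times[t_*,T])}\le CM$.*

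*Proof.* For $\lambda\le\lambda_0$, relations (3.2) and (3.4) give

$$
\frac d{dt}\big(\lambda^{1-\kappa}A\big)=\lambda^{-\kappa}(\kappa A-P)\le CM^2\lambda^{-\kappa}.
$$

We integrate from $t_1$, using (3.5) with $\lambda_1=\lambda_0$, and find $\lambda^{1-\kappa}A\le CM^2$. Since $t_0$ is arbitrary and (2.6) covers long intervals,

$$
\int_IP\,dt\le CM^2|I|^\kappa\qquad\text{for every interval }I\subset[t_*,T].
$$

By (2.8), it follows that

$$
\|\varphi(t)-\varphi(s)\|_{V'}\le CM|t-s|^{(1+\kappa)/2}\qquad\text{for }s,t\in[t_*,T].\tag{3.6}
$$

It also follows that every such $I$ contains a time $s$ with $Y(s)\le CM|I|^{(\kappa-1)/2}$ and

$$
\|\varphi(s)\|_{X^2}\le CM|I|^{(\kappa-1)/4}.\tag{3.7}
$$

Given $t\in[t_*,T]$, take nested intervals $I_j\subset[t_*,T]$, $j\ge0$, which contain $t$ and have length $2^{-j}(T-t_*)$. Choose $s_j\in I_j$ as in (3.7), and put $z_j=\varphi(s_{j+1})-\varphi(s_j)$. Then

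$$
\|z_j\|_{X^{1+\kappa}}\le\|z_j\|_{X^{-1}}^{(1-\kappa)/3}\|z_j\|_{X^2}^{(2+\kappa)/3}\le CM\,2^{-j\kappa(1-\kappa)/12}.
$$

Since $\varphi(t)=\varphi(s_0)+\sum_jz_j$ in $V'$, we get $\|\varphi(t)\|_{X^{1+\kappa}}\le CM$. Interpolating once more with (3.6) shows that $\varphi$ is Hölder continuous in time with values in $X^{1+\kappa/2}\hookrightarrow C^{0,\kappa/2}(\overline\Omega)$, with norm at most $CM$. ∎

### 3.3 Boundedness of the dissipation

**Lemma 3.4.** *We have $P\le\Lambda$ almost everywhere in $(t_*,T)$.*

*Proof.* By Lemma 3.3 we can fix $\lambda_1=(CM)^{-1/\gamma}\le\min\{\lambda_0,e^{-1}\}$ such that $M\lambda_1^\gamma\le1$ and

$$
|\varphi(x,s)-\varphi(y,t)|\le a/2\qquad\text{whenever }|x-y|\le\lambda_1,\ |s-t|\le\lambda_1,\ s,t\in[t_*,T].
$$

Let $t_1$ be as in (3.5). Below, $t\in[t_1,t_0)$ and $s\in(t,t_0)$ are regular times, and (2.8) holds at $s$. We write

$$
z=\varphi(s)-\varphi(t),\qquad\ell=\log(1/\lambda)\ge1 .
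$$

*Step 1: the mean of $\nu$.* Since $\varphi(t)$ is continuous and $\Omega$ is connected, there is $y\in\Omega$ with $\varphi(y,t)=\varphi(t)_\Omega$. By [M], both $|\varphi(s)|$ and $|\varphi(t)|$ are at most $1-a/2$ on $B(y,\lambda_1)\cap\Omega$.

The function $\zeta(x)=(1-|x-y|/\lambda_1)_+$ satisfies $\|\zeta\|_V\le C$ and $\int_\Omega\zeta\ge c\lambda_1^2$. By (2.6),

$$
|(\nu,\zeta)|=\big|(\nabla z,\nabla\zeta)+(F'(\varphi(s))-F'(\varphi(t)),\zeta)\big|\le CM .
$$

Poincaré's inequality gives $|\nu_\Omega|\int_\Omega\zeta\le CM+C\|\nabla\nu\|$, so that $\|\nu\|_V\le\Lambda(1+\|\nabla\nu\|)$. As $\|f(s)\|_{V'}\le CM$, we have

$$
\varrho(s,t)\le\Lambda(1+\|\nabla\nu\|)-m_0\|\nabla\nu\|^2 .
$$

Therefore

$$
\varrho(s,t)\le\Lambda,\qquad\text{and}\qquad\varrho(s,t)>0\ \Longrightarrow\ \|\nu\|_V\le\Lambda.\tag{3.8}
$$

*Step 2: a logarithmic bound.* By [A1] and Lemma 3.3, we may now take $\omega=CM\lambda^\gamma$ in Lemma 3.2. If $P(t)\ge A(t)$, then $A'(t)\le0$ by (3.2). If $P(t)<A(t)$, we bound $\omega P$ by $\omega A$ in (3.3). In both cases, for almost every $t$,

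$$
A'\le CM\lambda^{\gamma-1}A+CM^2+\lambda^{-1}R\,\mathbf 1_{\{P<A\}} .
$$

Since $\int_0^{\lambda_1}M\lambda^{\gamma-1}d\lambda\le1/\gamma$, Gronwall's lemma and (3.5) yield

$$
A(t)\le\Lambda+C\int_{t_1}^t\frac{R(t')\,\mathbf 1_{\{P(t')<A(t')\}}}{t_0-t'}\,dt'.\tag{3.9}
$$

By (3.8) we have $R\le\Lambda$, and hence

$$
A(t)\le\Lambda\ell.\tag{3.10}
$$

*Step 3: removal of the logarithm.* Only pairs $(s,t)$ with $P(t)<A(t)$ and $\varrho(s,t)>0$ contribute to the integral in (3.9). For such a pair, (3.10) and (3.8) give

$$
Y(t)+Y(s)\le\Lambda\sqrt\ell,\qquad\|\nu\|_V\le\Lambda.\tag{3.11}
$$

We show that $\nu$ is then small in $V'$. Put $b=\gamma\ell/(2C_0)$ and write

$$
\nu=-\Delta z-\theta_0z+\big[\beta_b(\varphi(s))-\beta_b(\varphi(t))\big]+(\beta-\beta_b)(\varphi(s))-(\beta-\beta_b)(\varphi(t)).
$$

Lemma 3.3 gives $\|z\|_{L^\infty}\le CM\lambda^\gamma$. Together with (2.7) and (3.11), this implies

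$$
\|\Delta z\|_{V'}\le\|\nabla z\|\le\|z\|^{1/2}\|\Delta z\|^{1/2}\le\Lambda\ell^{1/4}\lambda^{\gamma/2}.
$$

By [H2], the Lipschitz constant of $\beta_b$ is at most $C_0e^{C_0b}=C_0\lambda^{-\gamma/2}$. Hence

$$
\|\beta_b(\varphi(s))-\beta_b(\varphi(t))\|\le CM\lambda^{\gamma/2}.
$$

For the last two terms, use $\xi\le2e^{\xi}e^{-\xi_0/2}$ for $\xi\ge\xi_0\ge0$, with $\xi=\beta(\varphi)^2/(C_1Y^2)$ and $\xi_0=b^2/(C_1Y^2)$. By (2.7) and (3.11), at both times $s$ and $t$,

$$
\|(\beta-\beta_b)(\varphi)\|^2\le\int_{\{|\beta(\varphi)|>b\}}\beta(\varphi)^2\le CY^2\exp\Big(-\frac{b^2}{2C_1Y^2}\Big)\le\Lambda\ell\,e^{-\ell/\Lambda}=\Lambda\ell\,\lambda^{1/\Lambda}.
$$

The last inequality holds because $b^2$ is proportional to $\ell^2$, whereas $Y^2\le\Lambda\ell$.

Altogether, $\|\nu\|_{V'}\le\Lambda\sqrt\ell\,\lambda^{1/\Lambda}$. Let $p'=p/(p-1)\in[2,\infty)$. From (2.2), (2.8) and (3.11) we obtain

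$$
\varrho(s,t)\le2\|f(s)\|_{L^p}\|\nu\|_{L^{p'}}\le CMY(s)\,\|\nu\|_{V'}^{1/p'}\|\nu\|_V^{1-1/p'}\le\Lambda\ell\,\lambda^{1/\Lambda}.
$$

Thus $R(t)\le\Lambda\ell\lambda^{1/\Lambda}$ whenever $P(t)<A(t)$. Since

$$
\int_0^1\lambda^{1/\Lambda-1}\log(1/\lambda)\,d\lambda=\Lambda^2,
$$

estimate (3.9) improves to $A\le\Lambda$ on $[t_1,t_0)$. Letting $t\uparrow t_0$ gives $P(t_0)\le\Lambda$ at every Lebesgue point $t_0$ of $P$. ∎

### 3.4 Proof of Theorem 3.1

The first two estimates follow from Lemma 3.3, Lemma 3.4 and (2.7). It remains to prove (3.1).

Let $g(r)=e^{-C_0|\beta(r)|}$, with $g(\pm1)=0$. By [H2], $g$ is Lipschitz with constant $C_0^2$, and so

$$
g(r)\le C_0^2(1-|r|).\tag{3.12}
$$

Fix a regular time with $Y\le\Lambda$. By (2.7), $g(\varphi)$ is Lipschitz on $\overline\Omega$ with constant $C_2Y$ for some $C_2\ge1$.

Suppose that $g(\varphi(y))\le e^{-K}$ for some $y\in\overline\Omega$ and $K\ge2$. Put $h=e^{-K}/(C_2Y)$. On $B(y,h)\cap\Omega$ we have $g(\varphi)\le2e^{-K}\le e^{-K/2}$, that is, $|\beta(\varphi)|\ge K/(2C_0)$. The exponential estimate in (2.7) gives

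$$
ch^2\exp\Big(\frac{K^2}{4C_0^2C_1Y^2}\Big)\le C.
$$

Taking logarithms, $K^2\le CY^2(K+\log Y)$, and hence $K\le CY^2$.

It follows that $g(\varphi)\ge\exp(-CY^2)$ on $\overline\Omega$. By (3.12), estimate (3.1) holds for almost every $t\in[\tau,T]$. By continuity it holds for all such $t$. ∎

**Remark 1.** The momentum equation was used only to obtain (2.6). After that, the only information needed about the solenoidal field $\mathbf u$ was the bound on $\sup_t\|\mathbf u(t)\|$.

### 3.5 Application to the optimal control problems

Fix $U_1,U_2\in L^\infty(Q)$ and $a\in(0,1)$. Call $(\varphi,\mathbf u,U)$ *admissible* if $U_1\le U\le U_2$ a.e., [M] holds with this $a$, and $(\varphi,\mathbf u)$ is a weak solution with control $U$.

**Corollary 3.5.** *Assume [A1], [H1] and [H2]. Let $t=0$ be a regular time, and let $\mathbf u_d\in C([0,T];L^2(\Omega)^2)$. There is $\delta>0$ such that $|\varphi|\le1-\delta$ on $\overline Q$ for every admissible triple. If an admissible triple exists, then $\mathcal J_1$ and $\mathcal J_2$ attain their minima over all admissible triples.*

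*Proof.* The first claim is Theorem 3.1 with $\tau=0$.

Take a minimising sequence. Its velocities are bounded in $L^2(0,T;\mathbb V_{div})\cap H^1(0,T;\mathbb V_{div}')$, by (2.4) and (2.6). By Theorem 3.1, (2.7), and the Arzelà–Ascoli and Aubin–Lions theorems, a subsequence has the following convergences:

- $U_n\to U$ weakly-$*$ in $L^\infty(Q)$, and $\mu_n\to\mu$ weakly in $L^2(0,T;V)$;
- $\varphi_n\to\varphi$ uniformly on $\overline Q$, weakly-$*$ in $L^\infty(0,T;H^2_N)$, and weakly in $H^1(0,T;V')$;
- $\mathbf u_n\to\mathbf u$ strongly in $L^2(Q)^2$, and weakly in $L^2(0,T;\mathbb V_{div})\cap H^1(0,T;\mathbb V'_{div})$.

By separation, $F'(\varphi_n)\to F'(\varphi)$ uniformly. Writing $(\mu_n\nabla\varphi_n,\mathbf v)=-(\varphi_n\nabla\mu_n,\mathbf v)$, we pass to the limit in (2.3), (2.4) and the constraints. The sensor terms in the cost converge, and the other terms are weakly lower semicontinuous. ∎

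In particular, all admissible states solve (1.1)–(1.3) with any regular potential that agrees with $F$ on $[-1+\delta,1-\delta]$. This is the reduction that [8, Section 5] requires.

## 4. Pointwise Tracking of a Pure Phase

The functional $\mathcal J_1$ measures the sensor error after integration in time. For this quantity we can determine the order of the exponent.

**Theorem 4.1** (Tracking accuracy). *Assume [A1], with $m$ constant. Let $F=F_{\log}$ and $0<\tau\le T/2$.*

*(i) Under [M] and (2.5), every weak solution satisfies*

$$
\int_\tau^T(\varphi(x,t)-\sigma)^2dt\ge e^{-CM}\qquad\text{for all }x\in\overline\Omega,\ \sigma\in\{-1,1\}.
$$

*(ii) Let $\varphi_0\in(-1,1)$ be constant, let $\mathbf u_0=\mathbf 0$, and let $\sigma_1,\dots,\sigma_k\in\{-1,1\}$. For every sufficiently large $M$, there are a control of zero spatial mean with $|U|\le M$ and a weak solution such that*

$$
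|\varphi(x_i,t)-\sigma_i|\le e^{-cM}\qquad\text{for }\tau\le t\le T,\ 1\le i\le k.
$$

*Proof.* (i) By symmetry we may take $\sigma=1$. Let $[w]$ denote the time average of $w$ over $(\tau,T)$. Averaging (2.3) gives

$$
m(\nabla[\mu],\nabla w)=\Big([U]-\frac{\varphi(T)-\varphi(\tau)}{T-\tau},\,w\Big)+([\varphi\mathbf u],\nabla w)\qquad\text{for }w\in V.
$$

By (2.5) and (2.6), the two data on the right are bounded by $CM$ in $L^p$ and $L^4$, respectively. For $r>2$ close to $2$, they therefore define a functional on $W^{1,r'}(\Omega)$ of norm at most $CM$. Also $\|[\mu]\|_V\le CM$. The $W^{1,r}$ estimate for the Neumann problem gives $\|[\mu]\|_{L^\infty}\le CM$.

Put $v=1-[\varphi]\in H^2_N$. Jensen's inequality gives $[\log(1-\varphi)]\le\log v$. Moreover,

$$
-\log(1+\varphi)\le\Lambda(1-\varphi)\qquad\text{on }\overline\Omega\times[\tau,T].
$$

This is clear where $\varphi\ge0$, and it follows from (3.1) where $\varphi<0$. Averaging the equation for $\mu$, we obtain a constant $C_3$ such that

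$$
\Delta v=[\mu]+\theta_0[\varphi]+\frac\theta2\big[\log(1-\varphi)-\log(1+\varphi)\big]\le C_3M+\frac\theta2(\log v+\Lambda v).
$$

Let $\varepsilon=\min\{1/\Lambda,\ \exp(-1-2C_3M/\theta)\}$. Then $\Delta v<0$ a.e. on $\{v<\varepsilon\}$. On the other hand,

$$
(\Delta v,(\varepsilon-v)_+)=\|\nabla(\varepsilon-v)_+\|^2\ge0 .
$$

Hence $\{v<\varepsilon\}$ is a null set, and $v\ge\varepsilon$ on $\overline\Omega$ by continuity. Since $\Lambda$ is polynomial in $M$, we have $\varepsilon\ge e^{-CM}$. The Cauchy–Schwarz inequality in time proves (i).

(ii) Choose $h>0$ so that the discs $B(x_i,2h)$ are disjoint and compactly contained in $\Omega$. Let $\zeta$ be smooth, radial and supported in $\{h<|x|<2h\}$, with $\int\zeta=1$. Choose $h_1\le h$ so that $2\pi h_1^2\|\zeta\|_{L^\infty}\le(1-|\varphi_0|)/2$. Let $\chi$ be smooth, radial and supported in $B(0,h_1)$, with $0\le\chi\le1$ and $\chi(0)=1$.

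For $L_*\ge1$, set $L(t)=L_*\min\{t/\tau,1\}$ and $\psi=1-e^{-L(t)\chi^4}$, and define

$$
\varphi(x,t)=\varphi_0+\sum_{i=1}^k(\sigma_i-\varphi_0)\Big(\psi(x-x_i,t)-\zeta(x-x_i)\int_{\mathbb R^2}\psi(y,t)\,dy\Big).
$$

The mean of $\varphi$ is constant. Outside the discs $B(x_i,h_1)$ we have $|\varphi|\le(1+|\varphi_0|)/2$. Inside $B(x_i,h_1)$,

$$
1-\sigma_i\varphi=(1-\sigma_i\varphi_0)\,e^{-L\chi^4(x-x_i)},\qquad1+\sigma_i\varphi\ge1-|\varphi_0|.\tag{4.1}
$$

In this disc, $F'(\varphi)$ is therefore the sum of $\frac\theta2\sigma_iL\chi^4(x-x_i)$ and a fixed function of $\varphi$ with bounded derivatives.

For $1\le j\le4$ we have

$$
L|\nabla^j(\chi^4)|\le CL\chi^{4-j}=CL^{j/4}(L\chi^4)^{1-j/4}.
$$

Powers of $L\chi^4$ are absorbed by the factor $e^{-L\chi^4}$, so $|\nabla^j\varphi|\le CL_*^{j/4}$. Consequently $|\Delta\mu|+|\varphi'|\le CL_*$.

Both $\varphi$ and $\mu$ are radial in each disc $B(x_i,2h)$ and constant outside these discs. Hence $\mu\nabla\varphi$ is a gradient, and $\mathbf u=\mathbf 0$ solves (1.2). The control $U=\varphi'-m\Delta\mu$ has zero spatial mean and satisfies $|U|\le C_4L_*$ for some constant $C_4$. Take $L_*=M/C_4$ and evaluate (4.1) at $x_i$. ∎

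## 5. Terminal Time Pointwise Tracking of a Pure Phase

We now decide when the terminal sensor term of $\mathcal J_2$ can vanish for pure targets.

### 5.1 Characterisation of the control spaces

**Theorem 5.1** (Reachability of pure phases). *Let $F=F_{\log}$, and let $m\in C^2([-1,1])$ and $\eta\in C^1([-1,1])$ be positive. Let $\mathbf u_0\in\mathbb V_{div}$ and $\varphi_0\in C^\infty(\overline\Omega)$, with $\max|\varphi_0|<1$ and $\partial_n\varphi_0=\partial_n\Delta\varphi_0=0$. Fix $\sigma_1,\dots,\sigma_k\in\{-1,1\}$ and $p,q\in[1,\infty]$. The following are equivalent.*

1. *There are a control $U\in L^q(0,T;L^p(\Omega))\cap L^2(0,T;V')$ satisfying [M] and a weak solution with $\varphi\in C(\overline Q)$ and $\varphi(x_i,T)=\sigma_i$ for all $i$.*
2. *$q<\infty$ or $p=1$.*

*More precisely, these terminal values are reached by each of two controls of zero spatial mean:*

*(a) a control that belongs to $L^q(0,T;V\cap L^\infty(\Omega))$ for all $q<\infty$ and satisfies*

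$$
\|U(t)\|_{L^r}\le C_r\log^3\frac{eT}{T-t}\qquad\text{for all }r<\infty;
$$

*(b) a control that belongs to $L^\infty(0,T;L^1(\Omega))$.*

*In both cases $\varphi\in C^\infty(\overline Q)$, the velocity satisfies (2.9), and $|\varphi|<1$ except at the points $(x_i,T)$.*

*Proof.* Theorem 3.1 shows that 1 implies 2. For the converse it suffices to construct (a) and (b). In both cases we move along a straight segment from $\varphi_0$ to a terminal profile. The two cases differ only in how this profile touches the pure phases.

*Step 1: the state.* Let

$$
w(x)=e^{-1/|x|^2}\ \text{ in case (a)},\qquad w(x)=|x|^2\ \text{ in case (b)}.
$$

Take smooth cut-off functions $0\le\chi_i\le1$, equal to one near $x_i$ and supported in disjoint discs $B(x_i,h)\Subset\Omega$, with $h\le1$. Put

$$
\varphi_T=\Big(1-\sum_i\chi_i\Big)c_*+\sum_i\chi_i\,\sigma_i\big(1-w(\cdot-x_i)\big),
$$

where the constant $c_*$ is determined by $(\varphi_T)_\Omega=(\varphi_0)_\Omega$. As $h\to0$ we have $c_*\to(\varphi_0)_\Omega$, so we can fix $h$ with $|c_*|<1$. Then $|\varphi_T|<1$ away from the sensors, and $\varphi_T(x_i)=\sigma_i$.

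Define

$$
\varphi(t)=(1-s)\varphi_T+s\varphi_0,\qquad s=1-t/T,\qquad\ell=\log(e/s).
$$

For $t<T$, the function $\mu=-\Delta\varphi+F'(\varphi)$ is smooth, and $\partial_n\varphi=\partial_n\mu=0$ on $\partial\Omega$.

Let $\mathbf u$ be given by Proposition 2.2 with $\hat\eta=\eta(\varphi)$ and $\mathbf g=-\Delta\varphi\nabla\varphi$. Since $\mu\nabla\varphi=\mathbf g+\nabla F(\varphi)$, equation (1.2) holds. By (2.9), and since $\|\mathbf u\|_{L^\infty}\le C_\varepsilon\|\mathbf u\|_{H^1}^{1-\varepsilon}\|\mathbf u\|_{H^2}^\varepsilon$ for $0<\varepsilon<1$,

$$
\mathbf u\cdot\nabla\varphi\in L^\infty(0,T;V)\cap L^q(0,T;L^\infty(\Omega))\qquad\text{for all }q<\infty.\tag{5.1}
$$

*Step 2: the control.* Set

$$
U=\varphi'+\mathbf u\cdot\nabla\varphi-m(\varphi)\Delta\mu-m'(\varphi)\nabla\varphi\cdot\nabla\mu.\tag{5.2}
$$

Then (1.1) holds and $U(t)_\Omega=0$. Away from the sensors, all derivatives of $\mu$ are bounded up to $t=T$.

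Near $x_i$, which we translate to the origin, put

$$
v=1-\sigma_i\varphi=(1-s)w+sv_0,\qquad v_0=1-\sigma_i\varphi_0 .
$$

Since $c\le v_0\le2-c$ and $0\le w\le1$ there, we have $c(w+s)\le v\le2-c$ after decreasing $c$. Moreover,

$$
\mu=-\frac{\theta\sigma_i}2\log v+\Big(\frac{\theta\sigma_i}2\log(2-v)-\Delta\varphi-\theta_0\varphi\Big),
$$

and the bracket is smooth up to $t=T$. Thus only $\log v$ has to be estimated.

*Step 3: case (a).* For $j=1,2,3$ and $|x|\le1$ we have $|\nabla^jw|\le C|x|^{-3j}w$. With $y=|x|^{-2}$,

$$
\frac{|\nabla^jv|}v\le C+C\,\frac{y^{3j/2}e^{-y}}{e^{-y}+s}\le C\ell^{3j/2}.
$$

The last bound is immediate if $y\le2\ell$. If $y>2\ell$, it follows from $e^{-y}/s\le e^{-y/2}$.

Hence $|\log v|\le C\ell$ and $|\nabla^j\log v|\le C\ell^{3j/2}$. By (5.2),

$$
\|U-\mathbf u\cdot\nabla\varphi\|_{L^\infty}\le C\ell^3,\qquad\|U-\mathbf u\cdot\nabla\varphi\|_V\le C\ell^{9/2}.
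$$

Every power of $\ell$ is integrable in time. Together with (5.1), this proves the bounds in (a). It also shows that $\mu\in L^2(0,T;V)$.

*Step 4: case (b).* Now $|\nabla v|^2\le Cv$. Both $v\Delta v$ and $|\nabla v|^2$ equal $4(1-s)^2|x|^2+O(s)$. Therefore

$$
|\Delta\log v|=\frac{\big|v\Delta v-|\nabla v|^2\big|}{v^2}\le\frac{Cs}{(|x|^2+s)^2},\qquad|\nabla\varphi\cdot\nabla\log v|=\frac{|\nabla v|^2}v\le C.
$$

Since $\int_{\mathbb R^2}s(|x|^2+s)^{-2}dx=\pi$, we obtain $U\in L^\infty(0,T;L^1(\Omega))$.

Also $|\nabla\log v|^2\le C/(|x|^2+s)$ and $|\log v|\le C\ell$, so $\mu\in L^2(0,T;V)$. Equation (1.1) then gives $U\in L^2(0,T;V')$. In both cases, $(\varphi,\mathbf u)$ is a weak solution with the stated properties. ∎

**Remark 2.** The control in (a) lies in the space $\mathcal U$ of [8]. Thus, for the logarithmic potential, membership in $\mathcal U$ does not imply separation, even when mass is conserved. It is the box constraint that gives separation in Corollary 3.5.

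### 5.2 Necessary growth of the control

The control in Theorem 5.1(a) grows at most like a power of a logarithm. Some positive power is needed.

**Theorem 5.2.** *Assume [A1], [H1], [H2] and [M]. Let $p>1$, let $N$ be as in Theorem 3.1, and let $0\le\alpha<1/N$. Suppose that*

$$
\|U(t)\|_{L^p}\le C\log^\alpha\frac{eT}{T-t}\qquad\text{for almost every }t\in(0,T).
$$

*Then, for every weak solution, $\varphi$ is continuous on $\overline\Omega\times[T/2,T]$ and $\max|\varphi|<1$ there.*

*Proof.* For $j\ge1$, put $T_j=(1-2^{-j})T$. Apply Theorem 3.1 on $[0,T_j]$ with $\tau=T/4$ and $M=Cj^\alpha$. Its constants do not depend on $j$. Summing the Hölder estimates over the intervals $[T_n,T_{n+1}]$ shows that $\varphi$ is continuous up to $T$, and that

$$
\sup_{T_j\le t\le T}\|\varphi(t)-\varphi(T_j)\|_{L^\infty}\le C\sum_{n\ge j}n^\alpha2^{-\gamma n}\le C2^{-\gamma j/2}.
$$

By (3.1) at time $T_j$,

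$$
1-|\varphi|\ge\exp(-Cj^{\alpha N})-C2^{-\gamma j/2}\qquad\text{on }\overline\Omega\times[T_j,T].
$$

Since $\alpha N<1$, the right side is positive for large $j$. On $[T/2,T_j]$ we use (3.1) directly. ∎

### Concluding Remarks

Under the assumptions of Theorem 5.1, the Lebesgue spaces of controls that can produce a pure phase at a sensor are completely determined. Two quantitative questions remain open.

First, Theorem 4.1(ii) shows that the exponent $N$ in (3.1) cannot be smaller than one. We have proved the matching bound only for the time-integrated error with constant mobility, and we do not know whether $N=1$ holds at each fixed time.

Second, for $1<p<\infty$, Theorems 5.1 and 5.2 place the critical power of logarithmic growth between $1/N$ and $3$. We have not identified it.

Our proof of separation uses (2.1) and is restricted to two dimensions.

## Appendix

The arguments below are standard; compare [7, 11, 13]. We include them to display the dependence on $M$ and $Y$.

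*Proof of Proposition 2.1.* Fix a regular time. For $|r|<1$ and $|r_0|\le1-a$, assumption [H1] gives

$$
\beta(r)(r-r_0)\ge\frac a2|\beta(r)|-C .
$$

Multiply the equation

$$
-\Delta\varphi+\beta(\varphi)=\mu+\theta_0\varphi\tag{A.1}
$$

by $\varphi-\varphi_\Omega$. Since $|\varphi|\le1$, Poincaré's inequality gives $\|\beta(\varphi)\|_{L^1}\le CY$. As $\mu_\Omega=(F'(\varphi))_\Omega$, we obtain $\|\mu\|_V\le CY$.

Next multiply (A.1) by $|\beta_b(\varphi)|^{r-2}\beta_b(\varphi)$, with $r\ge2$. The gradient term is non-negative. Letting $b\to\infty$ and using (2.1),

$$
\|\beta(\varphi)\|_{L^r}\le\|\mu+\theta_0\varphi\|_{L^r}\le C\sqrt r\,Y.
$$

Summing the exponential series, with $n^n\le e^nn!$, gives the second estimate in (2.7) for $C_1$ large. Taking $r=4$ and using elliptic regularity gives $\|\varphi\|_{W^{2,4}}\le CY$, which completes (2.7). Since $(\beta(\varphi),-\Delta\varphi)\ge0$ by the same truncation, we also have

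$$
\|\Delta\varphi\|^2\le\|\nabla\mu\|\|\nabla\varphi\|+\theta_0\|\nabla\varphi\|^2.\tag{A.2}
$$

We use the following chain rule [14, Lemma 4.1]. Let $J$ be proper, convex and lower semicontinuous on $H$, with $J(w)\ge c\|w\|^2-C$. Suppose that $\varphi\in H^1(0,T;V')\cap L^2(0,T;V)$, $\xi\in L^2(0,T;V)$, and $\xi(t)\in\partial J(\varphi(t))$ for almost every $t$. Then $J(\varphi(\cdot))$ is absolutely continuous on $[0,T]$ with derivative $\langle\varphi',\xi\rangle$.

Take $J(w)=\int_\Omega(\frac12|\nabla w|^2+F_1(w))$ for $w\in V$ with $|w|\le1$, and $J=+\infty$ otherwise. With $\xi=\mu+\theta_0\varphi$, the assertion about $E$ follows.

Testing (2.3) with $\mu$ and (2.4) with $\mathbf u$, we find

$$
\frac d{dt}\Big(E(\varphi)+\frac12\|\mathbf u\|^2\Big)+P+2\int_\Omega\eta(\varphi)|D\mathbf u|^2=\langle U,\mu\rangle\le CMY\le\frac12P+CM^2 .
$$

Integration and Korn's inequality give (2.6).

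Finally, $\|\mathbf u\cdot\nabla\varphi\|_{V'}\le\|\varphi\mathbf u\|\le CM$ and $\|\mathbf u\cdot\nabla\varphi\|\le\|\mathbf u\|\|\nabla\varphi\|_{L^\infty}\le CMY$. Together with $L^p\hookrightarrow V'$, (2.3) and (A.2), these bounds give (2.8). ∎

*Proof of Proposition 2.2.* Use the Galerkin method with the eigenfunctions of the Stokes operator $\mathbf S$. The energy estimate bounds the approximations in $L^\infty(0,T;\mathbb G_{div})\cap L^2(0,T;\mathbb V_{div})$.

Write $\mathbf S\mathbf u=-\Delta\mathbf u+\nabla\Pi$ with $\Pi_\Omega=0$. By [11, Appendix B], $\|\Pi\|\le C\|\nabla\mathbf u\|^{1/2}\|\mathbf S\mathbf u\|^{1/2}$. Since $\mathbf S\mathbf u$ is orthogonal to $\nabla(\hat\eta\Pi)$,

$$
-(2\nabla\cdot(\hat\eta D\mathbf u),\mathbf S\mathbf u)=(\hat\eta\,\mathbf S\mathbf u,\mathbf S\mathbf u)+(\Pi\nabla\hat\eta-2D\mathbf u\nabla\hat\eta,\mathbf S\mathbf u).
$$

Also $|((\mathbf u\cdot\nabla)\mathbf u,\mathbf S\mathbf u)|\le C\|\mathbf u\|^{1/2}\|\nabla\mathbf u\|\|\mathbf S\mathbf u\|^{3/2}$. Testing with $\mathbf S\mathbf u$ and applying Young's inequality therefore gives

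$$
\frac d{dt}\|\nabla\mathbf u\|^2+\eta_0\|\mathbf S\mathbf u\|^2\le C\big(1+\|\mathbf u\|^2\|\nabla\mathbf u\|^2\big)\|\nabla\mathbf u\|^2+C\|\mathbf g\|^2 .
$$

Gronwall's lemma and comparison in the equation bound the approximations in the spaces (2.9). The Aubin–Lions lemma allows us to pass to the limit. ∎
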